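# Every Sparse Network Can Be Made Transparent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents who exchange beliefs over a network usually cannot undo the double counting of signals that reach them along several routes. A network is *transparent* if they always can, so that each belief at time $t$ aggregates exactly the signals within distance $t$. We ask whether a network can be made transparent by adding ordinary Bayesian agents, without anyone having to observe many others. It can: every bounded-degree network on $n$ agents is an induced subnetwork of a transparent network on $O(n^{1+\varepsilon})$ agents, each observing boundedly many others. For undirected networks, the extension can also preserve all distances up to any given $R$. This takes a factor $2^{O(R)}$ more agents, and a factor $2^{\Omega(R)}$ more links is sometimes necessary.

**Keywords:** observational learning, revealed beliefs, information confounding, network design.

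## 1. Introduction

A person who consults two colleagues often hears the same evidence twice. If the colleagues report only their conclusions, she may be unable to separate what they share from what each contributes. Information is then lost even among fully rational agents. Their reasoning also becomes difficult: Hązła, Jadbabaie, Mossel and Rahimian (2021) show that Bayesian beliefs on a network are NP-hard to approximate after two rounds.

The same authors identify the *transparent* networks, on which neither problem arises. Every agent there holds the belief she would hold if she saw all the signals that have had time to reach her, and she computes it by linear algebra. Their main examples are transitive networks and rooted trees. Their sufficient condition requires an agent to observe directly everyone she can reach by two routes.

These examples suggest that a transparent network with many overlapping routes must be dense or highly symmetric. In one small example, however, Hązła et al. restore transparency by adding a link. We ask how far such repairs can go. *Can every sparse network be extended to a transparent one in which everybody still observes only a few others?*

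### 1.1. Our contributions

We call the added agents *mediators*. They have no special powers. They may receive private signals, they announce only their own posteriors, and their beliefs must be transparent too. Each mediator can therefore create new double counting while removing the old.

A single mediator who observes everyone and is observed by everyone makes any network transparent. But she must follow $n$ agents, and she reduces all distances to at most two. Theorem 1 avoids both defects. For a connected undirected network of bounded degree, it gives a transparent extension in which everyone observes boundedly many others and no distance between original agents changes. No original signal reaches an original agent any sooner, yet all confounding disappears.

Allowing distant shortcuts reduces the size to $O(n^{1+\varepsilon})$ and covers all directed networks of bounded degree (Corollary 1). In particular, transparency excludes no induced subnetwork. Theorem 2 shows that the exponential cost of preserving distances is unavoidable.

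### 1.2. Related work

Hązła et al. (2019) strengthen the hardness results to PSPACE-hardness for binary actions and #P-hardness for revealed beliefs. Mossel, Olsman and Tamuz (2016) show that Gaussian beliefs are tractable on every network, with optimal convergence time on trees and distance-transitive graphs.

Several papers study when a *given* acyclic structure permits exact aggregation. Eyster and Rabin (2014) explain how rational agents subtract a common source that they observe directly. Hamdi and Krishnamurthy (2013) give a necessary and sufficient condition for an administrator to remove double counting. Stolarczyk et al. (2017) characterize lossless feedforward networks in which only the first layer has signals.

Other work changes the environment. Acemoglu, Bimpikis and Ozdaglar (2014) let agents forward signals tagged with their sources. Dasaratha and He (2019) quantify the losses from confounding and reduce them through mentors who disclose private signals. Bateni et al. (2026) design acyclic networks with two parents per agent whose output agent aggregates exactly in a regression model. In our problem a cyclic network is prescribed, only posteriors are communicated, and every agent must be exact in every round under every signal structure. We know of no earlier extension theorem of this kind.

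We borrow two tools. Our signed weights come from Möbius inversion (Rota 1964), and our generating series are the rows of the matrix used by Leinster (2019) to define the magnitude of a graph. Our lower bound adapts the tensor-product argument of Find et al. (2016, Theorem 7), with real rank in place of nonnegative integer rank.

## 2. The Revealed Belief Model

A network is a directed graph in which a link $u\to v$ means that $u$ observes $v$. We then call $v$ a *neighbor* of $u$. Let $d(u,v)$ be the directed distance and $B(u,t)=\{v:d(u,v)\le t\}$. The *attention* of a network is its maximum out-degree.

The state $\theta\in\{0,1\}$ is uniform. Each agent $v$ receives a signal from a finite set, with finite log-likelihood ratio $\lambda_v$. Signals are independent given $\theta$, and may be uninformative. The network and the signal distributions are common knowledge. At each time $t=0,1,\dots$, agent $u$ announces her posterior log-odds $\phi_{u,t}$, given her signal and her neighbors' earlier announcements.

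**Definition 1 (Transparency; Hązła et al. 2021).** A network is transparent if $\phi_{u,t}=\sum_{v\in B(u,t)}\lambda_v$ for all $u$ and $t$, all signal distributions and all realizations.

### 2.1. Generating Series Notation

Treat the $\lambda_v$ as indeterminates and put
$$Z_u=\sum_v x^{d(u,v)}\lambda_v,\qquad x^\infty=0 .$$
For a set $S$ of agents, define $Z_S$ in the same way using $d(S,v)=\min_{u\in S}d(u,v)$.

A series $\sum_tF_tx^t$ is *available* to $u$ if each $F_t$ lies in the span of $\lambda_u$ and the coefficients of degree less than $t$ in her neighbors' series $Z_j$. Available series are closed under addition, multiplication by real power series, and deletion of all terms of chosen degrees.

The next lemma makes precise the linear-system description in Section 4.3.1 of Hązła et al. (2021).

**Lemma 1 (Linear Criterion).** *A finite network is transparent if and only if $Z_u$ is available to $u$ for every $u$.*

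*Proof.* The condition says that the sum over $B(u,t)$ is a linear combination of $\lambda_u$ and the neighbors' ball sums of smaller radius.

Suppose it holds. By induction on $t$, the history of $u$ determines the sum over $B(u,t)$, and hence the posterior given all signals in that ball. Her history is a function of those signals, so this is also her own posterior.

Suppose it fails at $(u,t)$. Choose a real vector $z$ on which the spanning forms vanish but the sum over $B(u,t)$ does not. Give each $v$ a symmetric binary signal with log-likelihood ratio $\pm z_v$. If the network were transparent, the realizations $z$ and $-z$ would give $u$ the same history but different beliefs. ∎

**Example 1 (Subtracting Through Informed Agents).** To cancel a duplicated source $k$, an agent could observe a chain of mediators leading to $k$ and subtract its report. This also subtracts the mediators' signals, which ought to be added.

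Use instead a chain of layers, each with five agents $\alpha_1,\alpha_2,\beta_1,\beta_2,\beta_3$. Each agent observes her counterpart in the next layer, and each $\alpha$ also observes the three next $\beta$'s. The last layer observes $k$. Add the reports of the two first-layer $\alpha$'s and subtract those of the three $\beta$'s. Beyond the first layer, an $\alpha$-signal has weight $1$ and a $\beta$-signal has weight $2-1=1$. The signal of $k$ has weight $2-3=-1$.

## 3. Transparent Extensions

Call a network *reciprocal* if each link lies on a directed cycle of length at most three. Undirected networks are reciprocal. Throughout, $\Delta\ge2$ and implied constants are absolute.

**Theorem 1 (Extension).** *Let $G$ be a reciprocal network on $n$ agents with in- and out-degrees at most $\Delta$, and let $R\ge2$. There is a transparent network $H\supseteq G$ with at most $n\Delta^{O(R)}$ agents and attention at most $\Delta^{O(1)}n^{1/(R-1)}$, such that*
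$$d_H(i,k)=\min\{d_G(i,k),R\}\qquad\text{for all } i,k\in G.$$

*Proof sketch.* The full proof is in Appendix A. An agent needs the sum over a union of balls. Inclusion–exclusion splits this task into smaller ones, which she delegates to a tree of mediators. A potential function shows that bounded branching finishes each task in time.

Negative terms use the device of Example 1. Nested negations multiply the number of copies of a mediator, but we keep attention bounded by linking the copies along one coordinate at a time.

Cycles in $G$ cause a further difficulty, because mediators hear their own signals again. We give this echo a common delay $\tau$ throughout each block of the tree, and double $\tau$ between blocks. Since $1-x^\tau$ divides $1-x^{2\tau}$, boundedly many terms reconcile consecutive blocks. Finally, a collection tree delivers all signals at time $R$ and ends the recursion. ∎

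**Corollary 1 (Bounded Attention Suffices).** *Let $G$ have $n$ agents and in- and out-degrees at most $\Delta$.*

*(a) For $0<\varepsilon\le1$, $G$ is an induced subnetwork of a transparent network with $\Delta^{O(1)}n^{1+\varepsilon}$ agents and attention $\Delta^{O(1/\varepsilon)}$.*

*(b) If $G$ is undirected and connected with diameter $D\ge1$, it has a transparent extension that preserves all distances, with $n\Delta^{O(D)}$ agents and attention $\Delta^{O(1)}$.*

*Proof.* For (a), make $G$ reciprocal by adding a new path $v\to r\to u$ for each link $u\to v$. Then take $R=2+\lfloor c\,\varepsilon\log_\Delta n\rfloor$ for a small constant $c$. For (b), take $R=D+1$ and use $n\le(\Delta+1)^D$. ∎

The size in (b) is polynomial when $\Delta$ is fixed and $D=O(\log n)$. It cannot always be nearly linear.

**Theorem 2 (Cost of Avoiding Shortcuts).** *For all large $R$ and all $n\ge2^R$, there is an undirected network $G$ on $n$ agents, of degree at most four, such that every transparent $H\supseteq G$ with $d_H\ge\min\{d_G,R\}$ on $G$ has at least $2^{\Omega(R)}n$ links.*

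*There are also arbitrarily large connected undirected networks, of degree at most four and diameter $O(\log n)$, whose distance-preserving transparent extensions all have at least $n^{4/3-o(1)}$ links.*

*Proof sketch.* By Lemma 1, a transparent extension gives a linear circuit for the ball sums of $G$. Without shortcuts, a gate can involve only signals that all its users are due to receive. Projective planes then force most corrections to use separate wires. Appendix B gives the details. ∎

### 3.1. Uninformed Mediators

Suppose the mediators have uninformative signals. Before time $R$, each original agent then holds exactly the efficient belief for her ball in $G$. She computes it by a linear rule whose coefficients depend only on the network. This is consistent with the hardness results, which concern the less informative beliefs she would hold without mediators.

### 3.2. Attention and Audience

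We bound how many agents a person observes, but not how many observe her. Added links are generally one-way. The attention bound in Theorem 1 is close to the obvious limit, since reaching $n$ agents in $R$ steps requires attention at least $n^{1/R}-1$.

## 4. Conclusions and Open Problems

Confounding in a sparse network can always be removed by ordinary agents with bounded attention. Three questions remain. Can audiences be bounded as well, or even all added links be undirected? Can distances be preserved with bounded attention in directed networks whose return paths are long? Is $n^{1+\varepsilon}$ necessary when shortcuts are unrestricted?

## Appendix A. Proof of Theorem 1 (Extension)

We first build an infinite network $H_\infty$ in which every $Z_u$ is available, and then make it finite. Reciprocity gives $d_G(k,i)\le2d_G(i,k)$. Set $\rho=(3\Delta+3)^{-2}$.

### A.1. Profiles

For each original agent $i$ we grow a tree rooted at $i$, called her *blueprint*. Write $|w|$ for the depth of a node. Original agents have depth zero.

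Certain nodes, including the root, are *anchors*. An anchor $a$ has a *core* $C$, which is a strongly connected digraph with positive integer link lengths. Its vertices are the original agents reachable from $i$ and the anchors on the tree path from $i$ to $a$. The root's core is her component of $G$. All cores will satisfy the following.

* **(C1)** Distances between original agents are as in $G$. For an original agent $k$ and an anchor $b$, we have $d_C(k,b)=d_G(k,i)+|b|$. The distance from an anchor to a deeper one is their difference in depth.
* **(C2)** At each vertex, the sum of $\rho^{\text{length}}$ over outgoing links is at most $1/3$.

A *profile* is an integer function $h$ on $C$ with $h\ge d_C(i,\cdot)$ and $h(k')\le h(k)+d_C(k,k')$. It represents a schedule of arrival times. Profiles are closed under minima, maxima and addition of positive integers.

Call $k$ a *generator* of $h$ if $h(k)<h(k')+d_C(k',k)$ for all $k'\ne k$. Then $h$ is the minimum of $h(k)+d_C(k,\cdot)$ over its generators. A profile with one generator is *principal*. Define
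$$\operatorname{mass}(h)=\sum_{k\text{ a generator}}\rho^{h(k)},\qquad \operatorname{lag}(h)=h(a)-|a|.$$

We have
$$h(k)\ge\operatorname{lag}(h)/3,\qquad \sum_{k\in C}\rho^{h(k)}\le\tfrac32\,\rho^{\operatorname{lag}(h)/6}.\tag{1}$$
The first bound follows from (C1) and reciprocity. For the second, use $h(k)\ge\operatorname{lag}(h)/6+d_C(i,k)/2$, and note that at most $(\Delta+1)^s$ vertices lie at distance $s$ from $i$.

Identities between expressions $x^h$ are meant pointwise on $C$. Monomials are linearly independent, so such an identity remains true if every exponent is replaced by its minimum with one fixed profile. We call this *capping*.

**Lemma 2 (Splitting).** *If $h$ is not principal, then $x^h=x^{h_1}+x^{h_2}-x^{h_3}$ for profiles $h_j\ge h$, each of which is principal or has mass at most $\frac23\operatorname{mass}(h)$.*

*Proof.* Divide the generators into two nonempty parts, each a singleton or carrying at most two thirds of the mass. To do so, isolate a generator carrying at least a third if there is one, and otherwise fill one part greedily. Let $h_1,h_2$ be the profiles generated by the parts, and let $h_3=\max(h_1,h_2)$. The identity holds because $h=\min(h_1,h_2)$.

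For every $k$ we have $h_3(k)=h(k_0)+d_C(k_0,k)$ for some generator $k_0\ne k$ of $h$. Indeed, if $k$ is itself a generator, the other part attains the maximum. By (C2), $\sum_{k\ne k_0}\rho^{d_C(k_0,k)}\le\sum_{r\ge1}3^{-r}=1/2$. Hence $\operatorname{mass}(h_3)\le\operatorname{mass}(h)/2$. ∎

A *round* of splitting applies Lemma 2 to every nonprincipal term of a signed sum.

### A.2. The Blueprint

Anchors have depths $0,1,3,7,\dots$. Consider an anchor $a$ of depth $\ell$. Its *period* is $\tau=24(\ell+1)$, except that the root has period $\tau=2$. Put
$$\tau'=48(\ell+1),\qquad p=\ell+d_C(a,\cdot).$$
The anchor carries a profile $g_a$ that equals $p$ away from $a$ and equals $\ell+\tau$ at $a$. For the root this defines a profile. Later anchors will have this property by construction.

**Blocks.** The *block* of $a$ is a subtree occupying depths $\ell$ through $2\ell$. Its nodes share the core and period of $a$. Label $a$ by $h_a=g_a$. For a node $w$ of depth less than $2\ell$, apply $q$ rounds of splitting to $x^{h_w}$. Each resulting term labels a child, and its sign is the sign $\epsilon$ of the edge to that child.

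Nodes of depth $2\ell$ are *terminal*. The root's block consists of the root alone. By (1), we can fix $q=O(\log\Delta)$ so that, for every $\ell>0$, each terminal label is principal or has mass at most $\rho^{3\tau}$. In the latter case its lag is at least $3\tau-\ell\ge\tau'$.

The *reach* of a block node is $g_w=\min(h_w,p+\tau)$. It is at least $g_a$ and has lag exactly $\tau$. At a nonterminal node, capping gives
$$x^{g_w}=\sum_{b\text{ a child}}\epsilon_b\,x^{g_b}.\tag{2}$$

**Terminal nodes.** Call a profile *short* if it is principal with lag at most $\tau'$. Call it *long* if it is not short and has lag at least $\tau'$. Every principal profile is one or the other. At a terminal node $w$, we expand
$$\frac{1-x^{\tau'}}{1-x^\tau}\,x^{g_w}$$
as a signed sum of $\Delta^{O(1)}$ terms whose exponents are short or long, and are all at least $g_w$.

At the root, start with the 24 terms $x^{g_i+2s}$, $0\le s<24$. After $O(\log\Delta)$ rounds, every nonprincipal term has mass at most $\rho^{48}$ and is therefore long.

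Elsewhere $\tau'=2\tau$. Put $m=\max(h_w,p+\tau)$ and
$$m_1=m(a)+d_C(a,\cdot),\qquad m_2=\min_{k\ne a}\big(m(k)+d_C(k,\cdot)\big).$$
Since $m=\min(m_1,m_2)$,
$$(1+x^\tau)x^{g_w}=x^{h_w}+x^{p+\tau}-x^{m_1}-x^{m_2}+x^{\max(m_1,m_2)}+x^{g_w+\tau}.$$
The first three exponents are principal or long. For $k\ne a$ we have $m(k)\ge g_a(k)+\tau$, so $m_2\ge g_a+\tau$. The last three exponents thus have lag at least $2\tau$, as required.

Now cap the expansion at $p+\tau'$. This changes neither the left side nor the short terms. We obtain
$$\frac{1-x^{\tau'}}{1-x^\tau}\,x^{g_w}=\sum_b\epsilon_b\,x^{g_b}+\sum_{\psi\text{ short}}\pm x^\psi,\tag{3}$$
where each $g_b$ is at least $g_w$ and has lag exactly $\tau'$.

**New anchors.** Each $b$ in (3) becomes a child of $w$, with edge sign $\epsilon_b$. It is an anchor of depth $2\ell+1$ and period $\tau'$. Its core consists of $C$, a link $a\to b$ of length $\ell+1$, and a link $b\to k$ of length $g_b(k)-|b|$ for each $k\in C$.

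By (1), the links leaving $b$ have positive lengths and contribute at most $\rho$ to (C2). Each anchor gains at most one further link in later cores, so (C2) persists. Since $g_b\ge p$, distances within $C$ do not change, and (C1) persists.

We extend any profile on $C$ to the new core by $h(b)=h(a)+\ell+1$. This preserves its lag and gives $g_b$ the form required of an anchor's profile. The construction now repeats at $b$.

**Lines.** A short term $\psi=t+d_C(k,\cdot)$ becomes a *line* with *target* $k$, *time* $t$ and reach $\psi$. This is a path of nodes below $w$ at depths $2\ell+1,\dots,t-1$, with all edges positive, including the edge from $w$. Always $t\le\ell+\tau'$. If $\ell>0$, then (1) gives $t\ge8\ell+8$. At the root, a term with $t=1$ needs no line, since $k$ is already a neighbor.

The blueprint has $\Delta^{O(1)}$ children per node. We will use two consequences of its construction.

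* **(B1)** The reach of a nonroot block node is the pointwise minimum of its children's reaches. This follows by comparing lowest powers in (2) and (3).
* **(B2)** Consider any line below a block node $w$, with target $k$ and time $t$. If $k$ is in the core of $w$, then $t\ge g_w(k)$. If $k$ is an anchor, then $t-|k|$ is the line's lag, and is at least the period of $w$.

### A.3. The Mediators

Let $P_+$ be a one-element poset, whose element has weight $\omega=1$. Let $P_-=\{\alpha_1,\alpha_2,\beta_1,\beta_2,\beta_3\}$, with every $\alpha$ below every $\beta$, and with $\omega(\alpha_r)=1$ and $\omega(\beta_s)=-1$. Then
$$\sum_{\sigma\preceq\sigma'}\omega(\sigma)=1\ \text{ for every }\sigma',\qquad \sum_{\sigma\in P_\epsilon}\omega(\sigma)=\epsilon.\tag{4}$$

A *copy* of a node $w$ is a pair $(w,\pi)$, where $\pi$ has one coordinate for each edge from the root to $w$. That coordinate lies in $P_+$ or $P_-$ according to the edge's sign. The root's only copy is $i$. All other copies are mediators, and we call $i$ their *owner*. Write $\pi|_k$ for the restriction of $\pi$ to an ancestor $k$.

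For $\ell\in\{1,3,7,\dots\}$ and $\ell<s\le2\ell$, a step from depth $s$ to $s+1$ *activates* coordinate $s-\ell$. Other steps activate nothing. As an exception, nothing is activated on a step leaving a node of depth at least $\lfloor t/2\rfloor$ on a line of time $t$.

The network $H_\infty$ consists of $G$ and two kinds of new links.

* **Forward links.** For each child $w'$ of $w$, the agent $(w,\pi)$ observes every $(w',\pi')$ obtained by keeping or raising the active coordinate, keeping the others, and appending an arbitrary last coordinate.
* **Exits.** A copy $(y,\pi)$ of the last node of a line observes the target $k$ if $k$ is original, and observes $(k,\pi|_k)$ otherwise.

The attention is $\Delta^{O(1)}$, and each owner has $\Delta^{O(s)}$ mediators of depth at most $s$.

The *cone* of $u$ is the set reached from $u$ by forward links, including $u$. Put $Y_u=\sum_{v\in\operatorname{cone}(u)}x^{|v|}\lambda_v$. For a set $S$, define $Y_S$ using the union of the cones.

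**Fact 1 (Saturation).** Let $(w,\pi)$ be a copy in a block whose anchor has depth $\ell$, or a forward neighbor of such a copy. At depths at least $4\ell+3$, its cone consists of all $(y,\pi')$ with $y$ below $w$ and $\pi'|_w\succeq\pi$.

This holds because the steps from depth $2\ell+1$ to $4\ell+3$ activate all of the first $2\ell+1$ coordinates. The only exceptions occur on lines from the root, where all coordinates are trivial.

**Fact 2 (Unions).** Take the neighbors of $u$ that are copies of one child $w'$. From each, follow a fixed blueprint route, made of forward steps and possibly an exit. The indicator of the union of the sets reached is a linear combination of their indicators.

Indeed, these neighbors differ in at most two coordinates, where they range over a product of up-sets. Each reaches a product set. In a given coordinate the route sends every value $\sigma$ to $\{\sigma\}$, or every $\sigma$ to $\{\sigma':\sigma'\succeq\sigma\}$, or every $\sigma$ to the same set. The indicator of an up-set is a combination of the indicators of its singletons. By triangularity, it is also a combination of those of its principal up-sets. Taking products proves the claim. The coefficients depend only on which alternative holds in each coordinate, so routes with the same activations and exit can share them.

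### A.4. Distances

Fix a copy $u=(w,\pi)$ of a block node, with anchor $a$, core $C$ and period $\tau$. Let $X_k=\{k\}$ for original $k\in C$. For an anchor $k\in C$, let $X_k=\{(k,\pi'):\pi'\succeq\pi|_k\}$. Let $D_k$ be the union of the cones of $X_k$. Along the chain of anchors these sets decrease, and $\operatorname{cone}(u)\subseteq D_a$.

For an agent $v$ in $\bigcup_kD_k$, let $k(v)$ be the deepest $k$ with $v\in D_k$. Define
$$M(h)=\sum_v x^{\,h(k(v))+|v|-|k(v)|}\,\lambda_v .$$
This is linear in $x^h$, so (2) and (3) carry over to $M$. Moreover, $M(h)$ is unchanged when the core, the profile $h$ and the string $\pi$ are extended.

**Lemma 3 (Block Agents).** $\;x^{|u|}Z_u=(1-x^\tau)Y_u+M(g_w)$.

*Proof.* Put $\delta_k=g_w(k)-|k|$. These numbers are nonincreasing along the chain of anchors, and $\delta_a=\tau$. Let $A(v)=|v|$ on the cone of $u$, and let $A(v)=\delta_{k(v)}+|v|$ elsewhere. Thus $A(v)\le\delta_k+|v|$ on every $D_k$. We must prove that $|u|+d(u,v)=A(v)$.

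*Lower bound.* We check that $A$ rises by at most one along every link $v\to v'$. This is immediate for forward links. Otherwise the link is an exit or a link of $G$. Let $k'$ be its target and put $t=|v|+1$. The first inequality of (B2) also holds for links of $G$, with $t=1$.

Suppose $v$ is in the cone of $u$, so that $A(v)+1=t$.

* If $k'\in C$, then $v'\in X_{k'}$, and $A(v')\le g_w(k')\le t$ by (B2).
* Otherwise $k'$ is an anchor below $w$. Then $v'\in D_a$, and $A(v')\le\tau+|k'|\le t$ by (B2).

Suppose $v$ is outside the cone. With $k=k(v)$, we have $A(v)+1=\delta_k+t$.

* If $k'$ is $k$ or an anchor below $k$, then $v'\in D_k$ and $|v'|\le t$, which suffices.
* Otherwise $k'\in C$ and $v'\in X_{k'}$. Applying (B2) at $k$ gives $t\ge|k|+d_C(k,k')$. Hence $A(v')\le g_w(k')\le g_w(k)+d_C(k,k')\le\delta_k+t$.

*Upper bound.* For the root, use paths in $G$ followed by forward links. For other $u$, it suffices to show that every member of $X_k$ lies within distance $g_w(k)-|w|$. We induct on this number, over all $u$ and $k$ at once.

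Using (B1), descend through children whose reach at $k$ equals $g_w(k)$, without changing existing coordinates. By (1), the reaches of deep anchors tend to infinity, so the descent enters a line. Its target $k'$ and time $t$ satisfy $t+d_{C'}(k',k)=g_w(k)$ in the core $C'$ at that point. By Fact 1, the line reaches all of $X_{k'}$, defined using the extended string, at distance $t-|w|$ from $u$.

Now follow a shortest core path from $k'$ to $k$. Links of $G$ are present in $H_\infty$. A link from an anchor to the next anchor $b$ is realized by forward links onto all of $X_b$. Any other link $b\to k''$ has length $g_b(k'')-|b|<g_w(k)-|w|$, and is realized onto all of $X_{k''}$ by induction. ∎

Applied to roots, Lemma 3 shows that $H_\infty$ preserves the distances of $G$.

Next let $u=(y,\pi)$ lie on a line with reach $\psi$, target $k$, time $t$ and lag $\gamma$. Let $\Pi(u)$ be the set of agents observed by the exits from her cone. Then
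$$x^{|u|}Z_u=(1-x^\gamma)Y_u+x^tZ_{\Pi(u)}.\tag{5}$$
To see this, we check that $t+d(\Pi(u),v)=\gamma+|v|$ for each $v=(y',\pi')$ in her cone. If $k$ is original, then $d(k,v)=d_G(k,i)+|v|$ and $\gamma=t+d_G(k,i)$. Otherwise $\gamma=t-|k|$, and $v$ lies in the cone of $(k,\pi'|_k)\in\Pi(u)$. No link increases depth by more than one, so $d(\Pi(u),v)=|v|-|k|$.

If $k$ is a nonroot anchor of period $\tau_k$, then $(k,\pi|_k)\in\Pi(u)\subseteq X_k$. Raising coordinates only shrinks the sets $D_b$. Taking the minimum of the distances in Lemma 3 over $\Pi(u)$ therefore gives
$$x^tZ_{\Pi(u)}=x^\gamma\big[(1-x^{\tau_k})Y_{\Pi(u)}+M(g_k)\big].\tag{6}$$
For a copy of the first node of a line, Fact 1 gives $\Pi(u)=X_k$. For such a copy, and either kind of target,
$$x^tZ_{\Pi(u)}=M(\psi).\tag{7}$$

### A.5. Availability

Call a series *timely* for $u$ if it is $x^{|u|}$ times a series available to $u$. Then $x^{|u|}\lambda_u$ is timely, as is $x^{|u'|}Z_{u'}$ for each forward neighbor $u'$. We show that $x^{|u|}Z_u$ is timely.

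If $u'$ is on a line, then $Y_{u'}$ consists of the terms of (5) of degree less than $t$. Thus $Y_{u'}$ and $x^tZ_{\Pi(u')}$ are separately timely.

**Line agents.** A last agent on a line has one neighbor. Her ball is herself together with that neighbor's previous ball, so the claim holds.

For any other line agent, $Y_u$ is timely by Fact 2. If the target is original, (5) finishes the argument. Otherwise let $u_0$ be her neighbor with unchanged coordinates. By (6), it remains to show that $x^\gamma(Y_{\Pi(u)}-Y_{\Pi(u_0)})$ is timely.

By Fact 1, this difference involves only depths below $4|k|+3$. At those depths, (1) and (6) show that $x^tZ_{\Pi(u')}$ agrees with $x^\gamma Y_{\Pi(u')}$ for every neighbor $u'$. All routes to any one such depth have the same activations. Fact 2 therefore supplies the difference.

**Block agents, including original agents.** Let $u=(w,\pi)$ belong to a block whose anchor has depth $\ell$. Put $\tau^*=\tau'$ if $w$ is terminal, and $\tau^*=\tau$ otherwise. Let $b$ range over the children of $w$ not on lines, and let $\sigma$ range over $P_{\epsilon_b}$. Lemma 3, identity (2) or (3), and the second equation of (4) give
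$$\frac{1-x^{\tau^*}}{1-x^\tau}\,x^{|u|}Z_u=\sum_{b,\sigma}\omega(\sigma)\,x^{|u|+1}Z_{(b,\pi\sigma)}+\sum_\psi\pm M(\psi)+(1-x^{\tau^*})E,\tag{8}$$
where
$$E=Y_u-\sum_{b,\sigma}\omega(\sigma)\,Y_{(b,\pi\sigma)}.$$
The first sum in (8) is timely. So is the second, by (7), or directly from a link of $G$ when $t=1$.

The series $E$ consists of $x^{|u|}\lambda_u$, the parts of $Y_u$ on lines attached to $w$, and a part in the subtree of each $b$. The line parts are timely by Fact 2. In the subtree of $b$, all terms of depth at least $4\ell+3$ cancel, by Fact 1 and the first equation of (4).

At smaller depths, Lemma 3 and (1) show that $x^{|u'|}Z_{u'}$ agrees with $Y_{u'}$ for every neighboring copy $u'$ of $b$. The activations there depend only on depth, so Fact 2 makes the remaining terms timely.

Hence the right side of (8) is timely. The factor on the left is an invertible power series, so $Z_u$ is available.

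### A.6. Making the Network Finite

**Truncation.** Delete the copies of all anchors of depth at least $R$ and of all their descendants. The remaining network $H_0$ has depth $O(R)$ and $N\le n\Delta^{O(R)}$ agents.

By Lemma 3 and (1), a path entering a deleted anchor stays in its cone for more than $R$ steps. Distances up to $R$ between remaining agents are therefore unchanged. Setting the deleted $\lambda_v$ to zero shows that $H_0$ satisfies the criterion of Lemma 1 through degree $R$.

We will add a tree that collects all signals. Its agents must also avoid double counting, so we first arrange the agents of $H_0$ into suitable classes. Until the tree is added, distances refer to $H_0$.

**Tails.** On a line of time $t$, the copies of depth at least $\lfloor t/2\rfloor$ form disjoint directed paths, called *tails*. A tail has at least $t/2$ agents, each with one neighbor, and can be entered only at its first agent. For a tail agent $u$, let $e(u)$ be the non-tail agent to which her tail exits, called her *end*. Let $s(u)=d(u,e(u))$, and let $\gamma(u)>s(u)$ be the length of a shortest cycle through $u$.

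At most $\Delta^{O(m)}$ tails with $m$ agents share a given end. Such a tail lies at depth less than $2m$, and its owner either owns the end or is within distance $2m$ of it in $G$. Apart from exits, in-degrees are at most $\max(3,\Delta)$.

A path starting at a non-tail agent must traverse a whole tail to use an exit. Counting paths backwards, we find that at most $\Delta^{O(r)}$ non-tail agents reach a given agent within $r$ steps. We can therefore color the non-tail agents greedily with $\Delta^{O(r)}$ colors so that agents of equal color have disjoint balls of radius $r$.

Concatenate such colors for radii $2,4,8,\dots$. Distinct non-tail agents who agree on the first $O(r\log\Delta)$ bits then have disjoint balls of radius $2r$.

**Classes.** Put $L=R-1$. We define nested partitions $\mathcal P_0,\dots,\mathcal P_L$ of $H_0$, starting from a single class. To obtain $\mathcal P_r$, split each class of $\mathcal P_{r-1}$ according to:

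1. whether the agent is on a tail;
2. the next $O(\log\Delta)$ color bits of the agent, or of her end if she is on a tail;
3. for tail agents, the values $\min(s,r+1)$, $s\bmod2^r$ and $\min(\gamma,r+1)$;
4. for tail agents, whether she is the first member of her class with her end, in a fixed order;
5. the $r$th digit of a unique identifier written in base $\lceil N^{1/L}\rceil$.

Each class has at most $\Delta^{O(1)}n^{1/L}$ subclasses, and $\mathcal P_L$ consists of singletons. Each $K\in\mathcal P_r$ with $r<L$ is of one of two types.

* **(I)** Its members have disjoint balls of radius $r$.
* **(II)** Its members are tail agents with a common $s\le r$ and a common $\min(\gamma,r+1)$, and their distinct ends have disjoint balls of radius $2r$.

Type (I) covers $r=0$ and the non-tail classes. It also covers tail classes with $s>r$, because members on the same tail are at least $2^r>r$ steps apart along it.

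We claim that each coefficient of $Z_K$ of degree $j\le r$ is a linear combination of coefficients of degree at most $j$ in the series $Z_{K'}$ of its subclasses. For type (I), add those series. For type (II), every $S\subseteq K$ satisfies
$$Z_S\equiv(1-x^\gamma)W_S+x^s\sum_{e\in e(S)}Z_e\pmod{x^{r+1}},$$
where $W_S$ is the part of $Z_S$ of degree less than $s$. Here we use that members lie on distinct tails. Also, no other end reaches the rest of a member's tail within $r$ steps, since it would then reach her end within $2r$ steps.

Truncation recovers each $W_{K'}$, and hence each subclass's sum over ends. The series $W_{K'}$ add up to $W_K$. By rule 4, certain subclasses together contain exactly one member for each end of $K$, so their sums over ends add up to that of $K$. This proves the claim.

**The collection tree.** Add an agent for each class of $\mathcal P_0,\dots,\mathcal P_{L-1}$. She observes her subclasses, where the singletons of $\mathcal P_L$ are the agents of $H_0$ themselves. Let everyone else also observe the root $o$ of this tree. Call the resulting network $H$.

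The ball $B_H(o,t)$ contains only new tree agents for $t<L$, and contains everyone for $t\ge L$. This gives $d_H=\min(d_G,R)$ on $G$. The stated size and attention bounds also follow.

It remains to check Lemma 1 in $H$. From time $R$ on, everyone can copy the previous report of $o$. For $t\le L$ and $u\in H_0$, we have the disjoint union
$$B_H(u,t)=B_{H_0}(u,t)\sqcup B_H(o,t-1).$$
Such an agent subtracts the reports of $o$ from her old neighbors' reports, applies her rule for $H_0$, and adds the latest report of $o$.

For a class $K\in\mathcal P_r$ and $t\le L$, the ball is the union of three sets: $B_H(o,t-1)$, the new tree agents in her subtree down to depth $r+t$, and $B_{H_0}(K,t-L+r)$. Balls of negative radius are empty.

She knows the earlier reports of $o$. After she subtracts them, each subclass $K'$ reveals one new layer of its subtree per round, so she recovers all its layer sums in succession. Its later reports reveal the sums over $B_{H_0}(K',j)$ for $j\le t-L+r$. Since $t-L+r\le r$, the claim above gives the sum over $B_{H_0}(K,t-L+r)$. She adds the latest report of $o$ and the layers of her subtree that it does not include. Thus $H$ is transparent. ∎

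## Appendix B. Proof of Theorem 2 (Cost of Avoiding Shortcuts)

**The network.** Let $q=2^m$ with $m\ge2$. Let $z$ range over the points and $z'$ over the lines of the projective plane of order $q$. Form four layers with vertices
$$(z,y),\qquad(z,j,b),\qquad(z',j,b),\qquad(z',y'),$$
where $y,y'\in\{0,1\}^m$, $1\le j\le m$ and $b\in\{0,1\}$. Join $(z,y)$ to $(z,j,y_j)$. Join $(z,j,b)$ to $(z',j,b)$ when $z\in z'$. Join $(z',j,b)$ to $(z',y')$ when $y'_j\ne b$. Call the first layer *observers* and the last layer *sources*.

Attach to each vertex a binary tree of depth $m+1$ toward each adjacent layer, pruned to one leaf per incident edge. Replace each edge by an edge between the corresponding leaves. The resulting undirected graph is layered and connected. It has degree at most four, diameter $O(m)$ and $O(q^3m^2)$ vertices.

Put $R_0=6m+9$. The distance from $(z,y)$ to $(z',y')$ equals $R_0$ if $z\in z'$ and $y\ne y'$, and is larger otherwise. The same holds in any extension $H$ with $d_H\ge\min(d_G,R)$, provided $R>R_0$.

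**The circuit.** Suppose such an $H$ is transparent. Call $(u,t)$, with $0\le t\le R_0$, a *gate* if no source is at distance less than $t$ from $u$. Let $S(u,t)$ be the set of sources at distance $t$ from $u$.

If $(u,t)$ is a gate with $t\ge1$ and $u\to v$ is a link, then $(v,t-1)$ is a gate and $S(v,t-1)\subseteq S(u,t)$. Join these gates by a *wire*. By Lemma 1, restricted to sources, the indicator of $S(u,t)$ is a linear combination of the indicators of the sets $S(v,t-1)$. This defines a linear circuit with at most $R_0$ wires per link of $H$.

Call a gate *wide* if its sources involve at least two lines $z'$, and *narrow* otherwise. Each observer's gate at time $R_0$ is wide, and all gates at time zero are narrow. Expand each observer's gate until narrow gates are reached. This writes the observer–source matrix as a sum of matrices of rank at most one, with one term for each wire from a wide gate to a narrow gate.

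Each nonzero term involves only one line $z'$. It also involves only one point $z$: any observer using the wide gate has her point on two specified lines. For each incident pair $(z,z')$, the corresponding block of the matrix is $J-I$, the $q\times q$ all-ones matrix minus the identity. This block has real rank $q$, so it needs $q$ wires of its own.

There are more than $q^3$ incident pairs. Hence $H$ has at least $q^4/R_0$ links. Since $n=O(q^3m^2)$, this proves the second statement.

For the first statement, take $m=\lfloor(R-10)/6\rfloor$. For large $R$, one copy of the graph has at most $2^R$ vertices. Use as many disjoint copies as fit among $n$ agents, and leave the rest isolated. Two lines still share at most one point, so the bounds add. The total is $\Omega(nq/m^3)=2^{\Omega(R)}n$. ∎

## References

Acemoglu D, Bimpikis K, Ozdaglar A (2014) Dynamics of information exchange in endogenous social networks. *Theoretical Economics* 9(1).

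Bateni M, Hadizadeh Z, Hajiaghayi M, JafariRaviz M, Taherijam S (2026) Optimal networks for agentic information aggregation. arXiv:2609.35537.

Dasaratha K, He K (2019) Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116, revised 2026.

Eyster E, Rabin M (2014) Extensive imitation is irrational and harmful. *Quarterly Journal of Economics* 129(4).

Find M, Göös M, Järvisalo M, Kaski P, Koivisto M, Korhonen JH (2016) Separating OR, SUM, and XOR circuits. *Journal of Computer and System Sciences* 82(5). arXiv:1304.0513.

Hamdi M, Krishnamurthy V (2013) Removal of data incest in multi-agent social learning in social networks. arXiv:1309.6687.

Hązła J, Jadbabaie A, Mossel E, Rahimian MA (2019) Reasoning in Bayesian opinion exchange networks is PSPACE-hard. *Conference on Learning Theory*. arXiv:1809.01077.

Hązła J, Jadbabaie A, Mossel E, Rahimian MA (2021) Bayesian decision making in groups is hard. *Operations Research* 69(2). arXiv:1705.04770.

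Leinster T (2019) The magnitude of a graph. *Mathematical Proceedings of the Cambridge Philosophical Society* 166(2).

Mossel E, Olsman N, Tamuz O (2016) Efficient Bayesian learning in social networks with Gaussian estimators. *Allerton Conference*. arXiv:1002.0747.

Rota G-C (1964) On the foundations of combinatorial theory I. Theory of Möbius functions. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 2.

Stolarczyk S, Bhardwaj M, Bassler KE, Ma WJ, Josić K (2017) Loss of information in feedforward social networks. arXiv:1609.09529.
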